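\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Pin}{\Pi_{\rm in}}
\newcommand{\Pout}{\Pi_{\rm out}}
\newcommand{\down}{\downarrow}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\title{A first moment proof of the limiting shape of a full mailbox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Emails with i.i.d.\ priorities, drawn from an atomless law, arrive according to
a Poisson process. At the times of an independent and slower Poisson process,
the most urgent one is answered. Formentin and Swart showed that just above the
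critical priority, the rescaled equilibrium profile of this mailbox converges in
law, for the vague topology, to the function $s\mapsto\sup_{t\geq0}(B_t-st)$,
where $B$ is a Brownian motion. We give a short proof of their theorem. Counting
arrivals and answers bounds the profile from below, and a comparison of two
explicit means shows that the bound is asymptotically sharp. Neither a
functional limit theorem nor a tail estimate is needed.
\end{abstract}

\noindent\emph{Keywords:} priority queue, heavy traffic, self-organized
criticality, first moment method.\\
\emph{MSC 2020:} 60K25, 60F05, 82C27.

\section{Introduction}

\subsection{The inbox process}\label{S:model}

This note concerns a theorem of Formentin and Swart \cite{FS16} about a queueing
model for email communication. The model is a continuous-time version of one by
Gabrielli and Caldarelli \cite{GC09}, who built on work of Barab\'asi
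\cite{Bar05}. Tasks with i.i.d.\ priorities arrive at rate $\la_{\rm in}$ and
are executed, most urgent first, at rate $\la_{\rm out}<\la_{\rm in}$. The law
of the priorities has no atoms. After changing the unit of time and relabelling
the priorities in a monotone way, we may take $\la_{\rm out}=1$ and let the
priorities be uniform on $[-\la_{\rm in},0]$.

Accordingly, let $\Pin\subset[-\la_{\rm in},0]\times\R$ and $\Pout\subset\R$ be
independent Poisson point sets of unit intensity. Given a starting time and a
finite initial set of priorities, the \emph{inbox process} $Y$ is the
right-continuous, set-valued process that makes the following jumps.
\begin{enumerate}
\item If $(p,t)\in\Pin$, then $p$ is added at time $t$.
\item If $t\in\Pout$, then the largest element, if any, is removed at time $t$.
\end{enumerate}
We write\footnote{Half-open intervals make the function $H^\eps$ in (\ref{Heps})
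right-continuous. The formulas in \cite{FS16} have $[-\la,0]$, which gives the
left-continuous version of the same function and describes the same measure.}
\begin{equation}
Y^\la(t):=Y(t)\cap(-\la,0]\quad\mbox{and}\quad N^\la(t):=|Y^\la(t)|
\qquad(\la\leq\la_{\rm in}),
\end{equation}
where $(-\la,0]$ is empty if $\la\leq0$. A task never waits for a less urgent
one. Hence $Y^\la$ is \emph{autonomous}: it obeys rules (i) and (ii) by itself,
with $\Pin$ restricted to $(-\la,0]\times\R$. We will only need $\la\leq1$, so
the value of $\la_{\rm in}$ is irrelevant, and all that follows applies equally
to the process with $\la_{\rm in}=\infty$ considered in \cite{FS16}.

\subsection{Equilibrium above the critical point}

For $\la>0$, the process $N^\la$ is a birth-and-death chain that moves up at
rate $\la$ and, unless it is at zero, down at rate one. It is positive recurrent
precisely when $\la<1$, so the critical priority is $-1$. Above this priority
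the inbox has an equilibrium \cite[Prop.~1]{FS16}. We state this fact in a form
that places the equilibrium on the same probability space as $\Pin$ and $\Pout$.

\begin{proposition}[Equilibrium]\label{P:equi}
There is a random set $Y^1(\infty)\subset(-1,0]$ such that, for each $0<\la<1$,
the set $Y^\la(\infty):=Y^1(\infty)\cap(-\la,0]$ is a.s.\ finite and has the
following property. If the inbox process is started at time $-u$ in any fixed
state, then almost surely
\begin{equation}\label{past}
Y^\la(0)=Y^\la(\infty)\quad\mbox{for all sufficiently large }u.
\end{equation}
If it is started at time $0$, then the law of $Y^\la(u)$ tends to that of
$Y^\la(\infty)$ in total variation as $u\to\infty$. The cardinality
$N^\la(\infty):=|Y^\la(\infty)|$ satisfies
\begin{equation}\label{geom}
\P\big[N^\la(\infty)=n\big]=(1-\la)\la^n\qquad(n\geq0).
\end{equation}
\end{proposition}

\subsection{The limiting shape}

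Put $N^\la(\infty):=0$ for $\la\leq0$, and let $B$ be a standard Brownian
motion. The rescaled equilibrium profile and its prospective limit are
\begin{equation}\label{Heps}
H^\eps_s:=\eps N^{1-2\eps s}(\infty)
\quad\mbox{and}\quad
H_s:=\sup_{t\geq0}\,(B_t-st)\qquad(\eps,s>0).
\end{equation}
Let $\Hi$ be the set of nonincreasing, right-continuous functions
$h:(0,\infty)\to[0,\infty)$. The formula $h_s=\mu((s,\infty])$ identifies these
with the locally finite measures $\mu$ on $(0,\infty]$, and $\Hi$ carries the
vague topology of these measures. Clearly $H^\eps\in\Hi$ a.s. Since $B_t/t\to0$,
the function $H$ is a.s.\ finite. It is nonnegative, nonincreasing and convex,
hence continuous, so $H\in\Hi$ a.s.\ as well. Our aim is to prove the following
result, which is \cite[Thm~2]{FS16}.

\begin{theorem}[Limiting shape]\label{T:main}
As $\eps\down0$, the law of $(H^\eps_s)_{s>0}$ converges weakly on $\Hi$ to the
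law of $(H_s)_{s>0}$.
\end{theorem}

Geometrically, $H_s$ is the intercept of the line of slope $s$ that touches the
graph of $B$ from above. Thus $H$ encodes the concave majorant of Brownian
motion, whose law was described by Groeneboom \cite{Gro83}.

\subsection{Discussion and overview}

For a single value of $s$, Theorem~\ref{T:main} only says that a rescaled
geometric law tends to an exponential law, the simplest instance of Kingman's
heavy traffic limit \cite{Kin62}. The geometric marginals also appear in the
work of Master, Zhou and Bambos \cite{MZB16} on the same queue. The content of
the theorem lies in the joint law for different values of $s$.

The only earlier proof that we know of is the one in \cite{FS16}. There,
monotonicity and a reflection formula are used to write $N^\la(\infty)$ as the
all-time supremum of a random walk, and the main work is to pass to the limit in
this supremum. Bounded time intervals are treated with the invariance principle,
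a Skorohod coupling, and a lemma on uniform convergence of monotone functions of
several variables. Large times are treated with a tail estimate that is uniform
in $\eps$.

The proof below has none of these steps. It rests on the remark that the inbox
holds at least as many tasks as arrived during the last $t$ time units, minus
the number of chances to execute one. Using this for finitely many $t$ gives a
lower bound for $H^\eps_s$. Its limit is found from the ordinary central limit
theorem and can be made as close to $H_s$ as we like. No pathwise upper bound is
needed, because
\[
\E[H^\eps_s]\leq\frac1{2s}=\E[H_s].
\]
Indeed, if one random variable dominates another and their means are close, then
they are close in $L^1$. Closeness in $L^1$, unlike closeness in law, passes
from coordinates to vectors, and in this way one-dimensional means control the
joint law. The one input that the argument in \cite{FS16} does not require is
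the classical value of $\E[H_s]$, whose short derivation we include.

Closing a one-sided bound with a first moment is an old device, which underlies
Scheff\'e's lemma. Newman, Ravishankar and Sun \cite{NRS05} use it to prove
convergence to the Brownian web, and Eryilmaz and Srikant \cite{ES12} match
pathwise lower bounds with moment upper bounds for queues in heavy traffic. From
\cite{FS16} we keep the Poisson construction, the random walk (\ref{Zdef}), its
splitting into a critical part and a drift in the proof of Lemma~\ref{L:clt},
and the derivation of (\ref{geom}). Starting a queue in the distant past goes
back to Loynes \cite{Loy62}, and (\ref{past}) is a form of coupling from the
past \cite{PW96}.

Subsection~\ref{S:bounds} contains the lower bound and the two means. In
Subsection~\ref{S:limit} we deduce Theorem~\ref{T:main} with the help of two
routine lemmas, which are verified in Subsection~\ref{S:lemmas}.
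Proposition~\ref{P:equi} is proved, independently of these results, in
Subsection~\ref{S:ergod}. No result of \cite{FS16} is assumed.

\section{Proofs}

\subsection{A lower bound and two means}\label{S:bounds}

For $\la\leq1$ and $t\geq0$, the net input during the time interval $(-t,0]$ is
\begin{equation}\label{Zdef}
Z^\la(t):=\big|\Pin\cap\big((-\la,0]\times(-t,0]\big)\big|
-\big|\Pout\cap(-t,0]\big|.
\end{equation}
We rescale it by setting
\begin{equation}
X^\eps_s(t):=\eps Z^{1-2\eps s}\big(t/(2\eps^2)\big)\qquad(\eps>0,\ s,t\geq0).
\end{equation}

\begin{lemma}[Lower bound and means]\label{L:bounds}
For all $\eps,s>0$ and $t\geq0$,
\begin{equation}
H^\eps_s\geq X^\eps_s(t)\quad\mbox{a.s.}
\qquad\mbox{and}\qquad
\E[H^\eps_s]\leq\frac1{2s}=\E[H_s].
\end{equation}
\end{lemma}

\begin{proof}
Put $\la:=1-2\eps s$. Each point of $\Pout$ removes at most one task, so an
inbox process started before time $-t$ has $N^\la(0)\geq Z^\la(t)$. By
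(\ref{past}), this gives the first inequality. If $\la>0$, then (\ref{geom})
yields $\E[H^\eps_s]=\eps\la/(1-\la)=\la/(2s)\leq1/(2s)$. If $\la\leq0$, then
$H^\eps_s=0$.

The continuous martingale $\exp(2s(B_t-st))$ starts at one and tends a.s.\ to
zero. Stopped when $B_t-st$ first reaches a level $x>0$, it is bounded, so
$1=e^{2sx}\,\P[H_s\geq x]$. Therefore
$\E[H_s]=\int_0^\infty e^{-2sx}\,{\rm d}x=1/(2s)$.
\end{proof}

\subsection{The scaling limit}\label{S:limit}

Of the next two lemmas, the first is the normal approximation to the Poisson
distribution and the second is a standard property of the vague topology.

\begin{lemma}[Central limit theorem]\label{L:clt}
As $\eps\down0$, the finite-dimensional distributions of
$(X^\eps_s(t))_{s,t\geq0}$ converge to those of $(B_t-st)_{s,t\geq0}$.
\end{lemma}

\begin{lemma}[Convergence in $\Hi$]\label{L:fdd}
For random variables with values in $\Hi$, convergence of the finite-dimensional
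distributions to those of an $\Hi$-valued limit implies weak convergence of the
laws on $\Hi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Let $D\subset[0,\infty)$ be a finite set that contains $0$, and put
\begin{equation}
M^\eps_s:=\max_{t\in D}X^\eps_s(t)
\quad\mbox{and}\quad
M_s:=\max_{t\in D}\,(B_t-st)\qquad(s>0).
\end{equation}
By Lemma~\ref{L:clt}, the finite-dimensional distributions of $M^\eps$ converge
to those of $M$. Since $M^\eps_s\geq X^\eps_s(0)=0$, Fatou's lemma for
convergence in law gives $\liminf_{\eps\down0}\E[M^\eps_s]\geq\E[M_s]$. By
Lemma~\ref{L:bounds}, we have $M^\eps_s\leq H^\eps_s$ a.s.\ and
$\E[H^\eps_s]\leq\E[H_s]<\infty$. Hence
\begin{equation}\label{key}
\limsup_{\eps\down0}\E\big|H^\eps_s-M^\eps_s\big|
=\limsup_{\eps\down0}\big(\E[H^\eps_s]-\E[M^\eps_s]\big)
\leq\E[H_s]-\E[M_s]=\E\big|H_s-M_s\big|.
\end{equation}

Now fix $s_1,\ldots,s_k>0$ and a bounded function $f:\R^k\to\R$ with
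$|f(x)-f(y)|\leq\sum_i|x_i-y_i|$, and abbreviate $f(h_{s_1},\ldots,h_{s_k})$ to
$f(h)$. We compare $H^\eps$ with $M^\eps$, then $M^\eps$ with $M$, and then $M$
with $H$. Since $\E[f(M^\eps)]\to\E[f(M)]$, it follows from (\ref{key}) that
\begin{equation}
\limsup_{\eps\down0}\big|\E[f(H^\eps)]-\E[f(H)]\big|
\leq2\sum_{i=1}^k\E\big[H_{s_i}-M_{s_i}\big].
\end{equation}
The left-hand side does not involve $D$. Let $D$ increase to the set of
nonnegative rationals. Then $M_{s_i}\uparrow H_{s_i}$ because $B$ is continuous,
so the right-hand side tends to zero by monotone convergence. Bounded Lipschitz
functions determine weak convergence on $\R^k$, so the finite-dimensional
distributions of $H^\eps$ converge to those of $H$. Lemma~\ref{L:fdd} completes
the proof.
\end{proof}

\subsection{Proof of the two lemmas}\label{S:lemmas}

\begin{proof}[Proof of Lemma~\ref{L:clt}]
The process $X^\eps_0$ starts at zero and has independent increments. An
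increment over an interval of length $r$ is $\eps$ times the difference of two
independent Poisson variables with mean $r/(2\eps^2)$, so it is asymptotically
normal with mean zero and variance $r$. Thus the finite-dimensional
distributions of $X^\eps_0$ converge to those of $B$. As soon as $2\eps s\leq1$,
the difference $X^\eps_0(t)-X^\eps_s(t)$ is $\eps$ times the number of points of
$\Pin$ in a rectangle of area $st/\eps$. It therefore has mean $st$ and variance
$\eps st$, and tends to $st$ in probability. The claim follows from Slutsky's
lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:fdd}]
Let $Q$ be the set of positive rationals. An element of $\Hi$ is determined by
its values on $Q$, so we may regard $\Hi$ as a subset of $\R^Q$. If
$h^n,h\in\Hi$ and $h^n\to h$ pointwise on $Q$, then $h^n\to h$ vaguely. Indeed,
a continuous function on $(0,\infty]$ that vanishes on $(0,a]$, with $a\in Q$,
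is a uniform limit of linear combinations of the indicators $1_{(s,\infty]}$
with $a\leq s\in Q$, while the masses $h^n_a$ of $(a,\infty]$ stay bounded.
Consequently, each vaguely closed set $C\subset\Hi$ equals $\overline C\cap\Hi$,
where $\overline C$ is its closure in the product topology of $\R^Q$.

On a countable product of real lines, weak convergence is the same as
convergence of finite-dimensional distributions \cite[Example~2.4]{Bil99}. So if
$K^n$ and $K$ are $\Hi$-valued and the finite-dimensional distributions of $K^n$
converge to those of $K$, then for each $C$ as above,
\begin{equation}
\limsup_{n\to\infty}\P[K^n\in C]=\limsup_{n\to\infty}\P[K^n\in\overline C]
\leq\P[K\in\overline C]=\P[K\in C].
\end{equation}
By the portmanteau theorem, this is weak convergence on $\Hi$.
\end{proof}

\subsection{Ergodicity}\label{S:ergod}

It remains to construct the equilibrium. We do so by finding a moment in the
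past at which $Y^\la$ is empty whenever the process was started early enough.

\begin{proof}[Proof of Proposition~\ref{P:equi}]
Fix $0<\la<1$. By the law of large numbers, the integer-valued walk $Z^\la$ from
(\ref{Zdef}) tends a.s.\ to $-\infty$. It therefore attains its maximum at some
$\tau\geq0$, and $Z^\la(\tau)\geq Z^\la(0)=0$. Start the inbox process at time
$-u$ with $n$ tasks in $(-\la,0]$, where $u$ is so large that $u>\tau$ and
$n+Z^\la(u)\leq0$.

Call a point of $\Pout$ \emph{wasted} if it finds $Y^\la$ empty. Let $-t$ be the
last wasted point in $(-u,-\tau]$, and put $t:=u$ if there is none. Every point
of $\Pout$ in $(-t,-\tau]$ removes a task from $Y^\la$, so
\begin{equation}
N^\la(-\tau)=N^\la(-t)+Z^\la(t)-Z^\la(\tau).
\end{equation}
If $t<u$, then $N^\la(-t)=0$, and the right-hand side is at most zero by the
choice of $\tau$. If $t=u$, it is at most zero by the choice of $u$. In both
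cases $Y^\la(-\tau)=\emptyset$. By autonomy, $Y^\la(0)$ is then a finite set
$Y^\la(\infty)$ that depends neither on $u$ nor on the initial state.

Being eventual values of $Y^\la(0)$, these sets a.s.\ satisfy
$Y^{\la'}(\infty)=Y^\la(\infty)\cap(-\la',0]$ for $\la'<\la$. Their union over
rational $\la\in(0,1)$ is thus a set $Y^1(\infty)$ for which (\ref{past}) holds.
Running the process from time $0$ to time $u$ produces the same law as running
it from $-u$ to $0$, so (\ref{past}) implies the convergence in total variation.
Finally, $\pi(n):=(1-\la)\la^n$ solves the detailed balance equations
$\la\pi(n)=\pi(n+1)$ of the irreducible chain $N^\la$. It is therefore the limit
law of this chain, which proves (\ref{geom}).
\end{proof}

\end{document}
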